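# A Note on Chords and Center Problems With Forbidden Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that forbidding the interior of a convex polyhedron in the plane raises the optimal value of the Euclidean center problem. Hamacher and Schöbel showed that every optimal location is then the projection of an existing facility onto a facet, or a boundary point with two farthest facilities. We give a short, self-contained proof, which compares the end points of the chords that finitely many discs cut from one line. The argument also covers positive weights, disjoint unions of convex polyhedra and, with one further type of candidate, bounded non-convex polyhedra.

## 1 The Restricted Euclidean Center Problem

In the notation of [HS97], an instance of $1/P/v_i=1, R\text{ polyhedron}/l_2/\max$ consists of

- existing facilities $Ex_1,\dots,Ex_M\in\mathbb R^2$,
- the objective $g(X)=\max_m l_2(X,Ex_m)$, where $l_2$ is the Euclidean distance,
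- a convex polyhedron $R\subsetneq\mathbb R^2$, bounded or not, with facets $f_1,\dots,f_Q$.

The task is to solve
$$\min_{X\in\mathbb R^2\setminus int(R)} g(X).$$

Without the restriction this is the smallest enclosing circle problem, see [EH72] and [Meg83]. For the restricted problem, the main result of Hamacher and Schöbel [HS97, Theorem 2.3] says where an optimal location can lie. Their proof rests on two theorems from [HN95]: one places the optimum on $\partial R$, and the other characterizes the optimal value by level curves and level sets. It then examines how an intersection of discs can touch $\partial R$ from the inside.

We replace this planar picture by intervals on one line. The ingredients are known. Cutting discs down to intervals is a standard algorithmic device when centers must lie on a given line, see [BKN+09, Section 2] and [AT13, Section 2.2]. Comparing the largest left end point with the smallest right end point, as is done in [AT13], is the usual proof of Helly's theorem in dimension one. The general principle behind it, that $k+1$ functions determine a convex minimax problem in $k$ variables, is found in [Dre82]. The contribution of this note is to observe that one such comparison yields both alternatives of the theorem. Our proof of the theorem invokes none of the cited results.

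Section 2 contains the proof. In Section 3 we derive a polynomial algorithm from it, and Section 4 carries it over to the generalizations considered in [HS97].

## 2 The Basic Result for Restricted Center Problems

Let $X^*$ and $X^R$ be optimal locations of the unrestricted and the restricted problem, with values $z^*=g(X^*)$ and $z^R=g(X^R)$. We write

- $L_q$ for the line containing $f_q$, which misses $int(R)$ because $R$ is convex,
- $P_{mq}$ for the orthogonal projection of $Ex_m$ onto $L_q$,
- $B_m$ for the closed disc of radius $z^R$ around $Ex_m$, and $C_m$ for its boundary circle.

**Theorem 2.1** *Let $R$ be a convex polyhedron and $z^R>z^*$. Then every optimal location $X^R$ lies on a facet $f_q$, and at least one of the following holds:*

*a) $X^R=P_{mq}$ for some $m$ (a **projection point**).*

*b) $X^R\in C_k\cap C_l$ for two facilities $Ex_k\ne Ex_l$ (a **corner point**), and $X^R$ lies strictly between $P_{kq}$ and $P_{lq}$.*

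This is Theorem 2.3 of [HS97], strengthened by the last clause of b).

**Proof.** Each disc $B_m$ contains $X^R$ and has $X^*$ in its interior. A point interior to all the discs has value less than $z^R$, so it is forbidden:
$$\bigcap_{m} int(B_m)\subseteq int(R). \tag{1}$$
In particular, the half-open segment $(X^R,X^*]$ lies in $int(R)$. Since $X^R$ does not, $X^R$ is on $\partial R$, and hence on a facet $f_q$.

Identify $L_q$ with the real axis. It meets $B_m$ in a chord $[\alpha_m,\beta_m]$, possibly a single point, which contains $X^R$ and has midpoint $P_{mq}$. Let $\alpha_l$ be the largest left end point and $\beta_k$ the smallest right end point, so that $\alpha_l\le X^R\le\beta_k$. A point strictly between $\alpha_l$ and $\beta_k$ would be interior to all the discs. By (1), $L_q$ has no such point. Therefore
$$P_{kq}\;\le\;\beta_k\;=\;X^R\;=\;\alpha_l\;\le\;P_{lq}. \tag{2}$$
As an end point of both chords, $X^R$ lies on $C_k$ and on $C_l$. If either inequality in (2) is an equation, we have a). If both are strict, then $Ex_k\ne Ex_l$ and we have b). ∎

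The first paragraph is the usual convexity argument, and it replaces both theorems quoted from [HN95]. The second replaces the discussion of tangents and corners of a level set. Vertices of $R$ and ties among three or more facilities need no separate treatment.

Another familiar route to results of this kind is local. If only one facility is farthest from $X^R$, continuity gives a neighbourhood on which $g$ is a single distance function, and a small move along $L_q$ shows that $X^R$ is a projection point. The proof above needs neither the neighbourhood nor the perturbation. It also delivers the last clause of b), for which the local route needs a further argument.

## 3 A Polynomial Algorithm for Convex Restricting Sets

By the last clause of b), only perpendicular bisectors that cross $L_q$ in a single point matter for the facet $f_q$. The case of a bisector containing the facet, which is the subject of the appendix of [HS97], thus never comes up.

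Call $(P,z)$ a **candidate on $L_q$**, of level $z$, if either

- $P=P_{mq}$ and $z=l_2(P,Ex_m)$ for some $m$, or
- $P$ lies strictly between $P_{kq}$ and $P_{lq}$, and $z=l_2(P,Ex_k)=l_2(P,Ex_l)$, for some $k,l$.

Each facility, and each pair of facilities, defines at most one candidate on $L_q$.

**Lemma 3.1** *If $(X_q,z_q)$ is a candidate of largest level on $L_q$, then $X_q$ is the unique minimizer of $g$ on $L_q$, and $g(X_q)=z_q$.*

**Proof.** Since $g$ is continuous and has bounded level sets, it has a minimizer $X$ on $L_q$. The discs of radius $g(X)$ around the facilities contain $X$ and have no common interior point on $L_q$. Nothing else was used to derive (2), so $(X,g(X))$ is a candidate.

Let $(P,z)$ be any candidate. If $P=X$, then $z\le g(X)$. If $P\neq X$, then going from $P$ to $X$ leads away from the projection of some facility $Ex_m$ that defines the candidate. By Pythagoras' theorem, $z<l_2(X,Ex_m)\le g(X)$. Hence $(X_q,z_q)=(X,g(X))$. ∎

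Recall that $X^*$ is unique, since the midpoint of two different minimizers would have a smaller value. If $X^*\in int(R)$, then the restricted minimum, which is attained, satisfies $z^R>z^*$. By Theorem 2.1 every optimal location lies on one of the lines $L_q$, and all points of these lines are feasible. Together with Lemma 3.1, this proves the following algorithm correct.

**Algorithm**

**Input:** facilities $Ex_1,\dots,Ex_M$ and a convex polyhedron $R$ with facets $f_1,\dots,f_Q$
**Output:** the set $Opt^R$ of all optimal locations

1. Compute $X^*$. **If** $X^*\notin int(R)$, **output** $\{X^*\}$ and stop.
2. **For** $q=1,\dots,Q$, find a candidate $(X_q,z_q)$ of largest level on $L_q$.
3. **Output** $\{X_q : z_q=\min_p z_p\}$.

The smallest circle enclosing $M$ points can be computed in time $O(M)$ [Meg83]. No candidate has to be tested against the other facilities, so the total time is $O(M^2Q)$, compared with $O(M^3+M^2Q)$ in [HS97].

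More elaborate methods are faster. Megiddo [Meg83] finds the best center on a given line in time $O(M)$, which reduces Step 2 to $O(MQ)$. For optimal randomized algorithms when the center must lie on a set of segments, see [BBL14].

## 4 Extensions

### 4.1 Positive weights

Let $g(X)=\max_m v_m\,l_2(X,Ex_m)$ with all $v_m>0$, and give $B_m$ the radius $z^R/v_m$. The proof of Theorem 2.1 never uses that the radii are equal, so the theorem and its proof hold unchanged. A corner point now satisfies
$$v_k\,l_2(X^R,Ex_k)=v_l\,l_2(X^R,Ex_l)=z^R.$$
The next two subsections allow such weights as well.

### 4.2 Several convex polyhedra as restricting set

Let $R$ be the union of pairwise disjoint convex polyhedra $R_1,\dots,R_K$, and let $z^R>z^*$. The left side of (1) is connected and contains $X^*$. It therefore lies in the interior of the one polyhedron $R_j$ that contains $X^*$. The proof of Theorem 2.1 now applies with $R_j$ in place of $R$, and gives a) or b) on a facet of $R_j$.

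### 4.3 A bounded non-convex polyhedron as restricting set

Let $R$ be a compact polygonal region, possibly with holes. Its boundary is the union of its facets $f_1,\dots,f_Q$, which are closed segments whose end points are the vertices of $R$. Following [HS97], a vertex is an **inner extreme point** if it is interior to the convex hull of all vertices, that is, to $conv(R)$. The next statement contains Theorem 4.1 of [HS97].

**Theorem 4.1** *Let $R$ be a compact polygonal region and $z^R>z^*$. Then every optimal location $X^R$ lies on a facet $f_q$, and it satisfies a) or b) of Theorem 2.1, or*

*c) $X^R$ is an inner extreme point.*

**Proof.** The proof of Theorem 2.1 used the convexity of $R$ only to exclude $\alpha_l<\beta_k$, so it remains to treat this case. By (1), the open interval $J=(\alpha_l,\beta_k)$ lies in $int(R)$ and is therefore disjoint from $f_q$. Yet its closure contains the point $X^R$ of $f_q$. Hence $J$ and $f_q$ both end at $X^R$ and lie on opposite sides of it. So $X^R$ is a vertex lying strictly between a point of $J\subseteq int(conv(R))$ and a point of $f_q\subseteq conv(R)$. It follows that $X^R\in int(conv(R))$. ∎
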